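# Switching Latent Bandits with Arbitrarily Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose rewards are driven by a hidden Markov chain, and ask how the regret must depend on the number $S$ of hidden states. Suppose that the transition probabilities are within a constant factor of a reference distribution, except that self-loops may be large. We show that one algorithm attains regret $T^{1/2+o(1)}$ against the optimal history-dependent policy, uniformly in $S$. It needs no observation model, rank condition or planning oracle, and its running time is polynomial in $T$ and independent of $S$. The result also holds when actions affect the transitions, that is, for POMDPs. The reason is that the observable laws of all such models lie close to one explicit linear space of dimension $T^{o(1)}$. The $o(1)$ term is necessary: when self-loops obey the same bound as the other entries, the minimax regret is $T^{1/2+\Theta(1/\log\log T)}$. If the transitions are only bounded from below, the exponent stays away from $1/2$.

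## 1 Introduction

In a Switching Latent Bandit (Russo et al., 2024), a hidden Markov chain selects the bandit instance faced in each round. Russo et al. estimate its transition matrix from a known observation model, and obtain regret $\widetilde O(T^{2/3})$ against an oracle that is greedy with respect to the true belief. Their observation matrix must have full column rank, so $S$ cannot exceed the number of arm-reward pairs. Their bound also grows polynomially with $S$.

In applications, $S$ is a modelling choice. In the MovieLens experiment of that paper, the states are "superusers". The transition matrix is obtained by adding a diagonal to a similarity matrix and normalizing, which gives self-loop probabilities near $0.98$. This recipe makes sense for five user types or for five million. We ask whether learning remains possible as the latent description becomes arbitrarily fine. The transition matrix then cannot be identified, but we show that optimal behavior can still be learned at almost the parametric rate.

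**Contributions.**

- We construct *universal features* of the recent history. They do not depend on the instance, and $T^{o(1)}$ of them describe the observable law of every instance to polynomial accuracy (Theorem 4.1).
- We give an algorithm with regret $T^{1/2+o(1)}$ against the optimal policy, for every $S$ (Theorem 5.1).
- We prove a lower bound that identifies the order of the $o(1)$ term when self-loops are not large, and up to a factor $\log\log\log T$ otherwise. We also show that fast mixing alone is not enough (Theorem 5.2).

## 2 Related Works

**Latent bandits and average-reward POMDPs.** Hong et al. (2020) analyze Thompson sampling for latent bandits with a changing state. The frequentist results closest to ours are listed below. The earlier ones all recover the latent parameters, which requires a rank condition.

| | Benchmark | Rank condition | Planning oracle | Depends on $S$ | Regret |
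|---|---|---|---|---|---|
| Russo et al. (2024) | greedy | yes | no | yes | $\widetilde O(T^{2/3})$ |
| Zhou et al. (2021), Xiong et al. (2022) | optimal | yes | yes | yes | $\widetilde O(T^{2/3})$ |
| Russo et al. (2025a,b) | optimal | yes | yes | yes | $\widetilde O(\sqrt T)$ |
| This work | either | no | no | no | $T^{1/2+o(1)}$ |

Bounds free of $S$ are known when a low-dimensional structure is assumed (e.g., Uehara et al., 2022). Here the structure is derived. For passive prediction over all $S$-state hidden Markov models, the minimax risk grows quadratically in $S$ (Han et al., 2024).

**Finite windows.** A POMDP with a stable filter can be approximated by an MDP whose states are windows of the history (Kara and Yüksel, 2022; Golowich et al., 2022). Without a rank condition, Jordan and Kamgarpour (2026) learn an $\varepsilon$-optimal discounted policy from about $\varepsilon^{-2-c}$ samples, where $c>0$ grows as mixing slows. This excess comes from treating each window separately, which our features avoid.

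**Borrowed ideas.** Instance-independent features were introduced for linear dynamical systems by Hazan et al. (2017), with a different construction. We use the operator form of hidden Markov models (Jaeger, 2000). Counting commutative monomials to bound a span of matrix products is classical in the theory of polynomial identities (cf. Berele, 1982). The relative entropy contraction in Lemma 5.1 is due to Boyen and Koller (1998). Our regression uses the weights of He et al. (2022) and the rare updates of Abbasi-Yadkori et al. (2011). Truncating optimistic values follows Fruit et al. (2018). The lower bounds combine hidden parities (Mossel and Roch, 2005) with combination locks (Krishnamurthy et al., 2016; Chen et al., 2023).

## 3 Problem Formulation

An instance has finite sets of states $\mathbb S$, arms $\mathbb I=\{1,\dots,I\}$ and rewards $\mathbb V\subset[0,1]$, of sizes $S$, $I\ge2$ and $V$. The initial state has an arbitrary distribution. In round $t$ the learner pulls $a_t$ and observes $r_t$ with probability $\boldsymbol O((a_t,r_t),s_t)$. The hidden state then moves to $s_{t+1}\sim\boldsymbol P_{a_t}(s_t,\cdot)$. A Switching Latent Bandit is the case in which $\boldsymbol P_a$ does not depend on $a$.

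We call $z=(a,r)$ a *letter*, and write $\mathcal Z=\mathbb I\times\mathbb V$ and $Z=IV$. The belief $b_t$ is the law of $s_t$ given $z_1,\dots,z_{t-1}$.

### 3.1 Assumption

**Assumption 3.1.** There are $\kappa>1$ and a distribution $\nu$ with positive entries such that, for every arm $a$,

$$\boldsymbol P_a(s,s')\ge\nu(s')/\kappa\ \text{ for all }s,s',\qquad \boldsymbol P_a(s,s')\le\kappa\,\nu(s')\ \text{ for all }s\ne s'.$$

We call the instance *diffuse* if the upper bound also holds for $s=s'$.

The condition $\min\boldsymbol P(s,s')\ge\epsilon$ of Russo et al. (2024) implies Assumption 3.1 with uniform $\nu$ and $\kappa=1/\epsilon$. However, $1/\epsilon\ge S$, whereas $\kappa$ can stay bounded as $S$ grows. For example, take a matrix with entries in $[1,c]$, add a nonnegative diagonal that accounts for at most $98\%$ of each row, and normalize. Then $\kappa=50c$ works for every $S$.

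Set $\eta=1-1/\kappa$. Taking $h_a(s)=\max\{0,\boldsymbol P_a(s,s)-\kappa\nu(s)\}$, we can write

$$\boldsymbol P_a(s,s')=h_a(s)\mathbb 1\{s=s'\}+k_a(s,s')\nu(s'),\qquad 0\le h_a\le\eta,\quad \kappa^{-1}\le k_a\le\kappa. \tag{1}$$

A transition drawn from the first term is a *hold*, and one drawn from the second is a *jump*.

### 3.2 Learning Objective

Let $\mathrm{OPT}_T$ be the largest expected total reward of a history-dependent policy that knows the instance. The regret is

$$\mathfrak R(T)=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^Tr_t.$$

The *greedy regret*, which uses the benchmark of Russo et al. (2024), is $\mathbb E\sum_t(\max_a\langle\boldsymbol\mu(a),b_t\rangle-r_t)$. Here $\boldsymbol\mu(a)$ is the vector of mean rewards of arm $a$.

The learner knows only $\mathbb I,\mathbb V,\kappa$ and $T$. **All implicit constants, and the meaning of "$T$ large", depend only on $\kappa,I,V$.**

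## 4 Proposed Approach

Set $m=\lceil10\kappa\log T\rceil$, $N=Z^m$ and $\delta=1/(TN)$, so that $\eta^m\le T^{-10}$. The *window* at round $t$ is $w_t=(z_{t-m},\dots,z_{t-1})$. We write $w\circ z$ for the window obtained by appending $z$ to $w$ and dropping the first letter.

Let $\pi$ be the stationary distribution of $\boldsymbol P_1$. For a word $w$, let $G(w)$ be the probability of observing its rewards when its arms are pulled, starting from $\pi$. Let $b(w)$ be the resulting belief, chosen arbitrarily if $G(w)=0$. Let $p(\cdot\mid w,a)$ be the reward distribution of arm $a$ under $b(w)$. Thus

$$G(wz)=p(r\mid w,a)\,G(w)\qquad\text{for }z=(a,r). \tag{2}$$

### 4.1 Universal Features

**Theorem 4.1.** *Fix $\kappa$, $Z$ and $A>0$. For all large $m$ there is a linear space $E$ of real functions on $\mathcal Z^m$, with*

$$\log\dim E=O\Big(\frac{m\log\log m}{\log m}\Big),$$

*that has the following property. Let $D_z,K_z$ $(z\in\mathcal Z)$ be operators on a Euclidean space of any dimension. Assume that the $D_z$ commute with one another, $\|D_z\|\le1$, and $\|K_z\|_F\le\kappa$. Then, for all vectors with $\|f\|,\|g\|\le1$, the function*

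$$(z_1,\dots,z_m)\mapsto\big\langle g,(D_{z_m}+K_{z_m})\cdots(D_{z_1}+K_{z_1})f\big\rangle \tag{3}$$

*is within $e^{-Am}$ of $E$ in the supremum norm. If only the case $D_z=0$ has to be covered, then $\log\dim E=O(m/\log m)$ suffices. An orthonormal basis of $E$ can be computed in $Z^{O(m)}$ arithmetic operations. The constants may also depend on $A$.*

We apply the theorem in $L^2(\nu)$. For $z=(a,r)$, set

$$D_zf(s')=h_a(s')\boldsymbol O(z,s')f(s'),\qquad K_zf(s')=\sum_s\nu(s)f(s)\boldsymbol O(z,s)k_a(s,s').$$

The $D_z$ are diagonal contractions, and $\|K_z\|_F^2\le\sum_{s,s'}\nu(s)\nu(s')\kappa^2=\kappa^2$. Take $f=\pi/\nu$, which is at most $\kappa^2$ by (8) below. Then (3) equals $G(w)$ for $g=1$, and $G(wz)$ for $g=\boldsymbol O(z,\cdot)$.

Choose $A=2+2\log Z$, so that $\kappa^2e^{-Am}\le\delta^2$. Let $d=\dim E=T^{o(1)}$, and let the coordinates of $\phi:\mathcal Z^m\to\mathbb R^d$ be an orthonormal basis of $E$ in $\ell^2(\mathcal Z^m)$. Then $\|\phi(w)\|\le1$, and every instance has vectors $\theta,\theta_z$ of norm at most $2\sqrt N$ such that

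$$|G(w)-\langle\theta,\phi(w)\rangle|\le\delta^2,\qquad|G(wz)-\langle\theta_z,\phi(w)\rangle|\le\delta^2\qquad\text{for all }w,z. \tag{4}$$

### 4.2 Envelope Estimation

By (2) and (4), the predictor $p$ is approximately a ratio of linear functions. We first learn an upper bound $U$ on the denominator that is accurate in relative terms under every policy.

A *plan* is a deterministic policy for $m$ rounds. We identify it with the indicator $\psi(w)$ that the arms in $w$ agree with it. Running $\psi$ from $\pi$ produces $w$ with probability $\psi(w)G(w)$. Set $n=\lceil\sqrt T\rceil$, $\bar d=\lceil d\log^2T\rceil$ and $\beta=2\bar d^{\,2}$.

**Algorithm 1 (Envelope estimation).**

1. Set $\Lambda=\mathrm{Id}/N$ and $y=0$.
2. Define
$$\sigma(w)=\beta\|\phi(w)\|_{\Lambda^{-1}}+\delta,\qquad U(w)=\max\{0,\langle\Lambda^{-1}y,\phi(w)\rangle\}+\sigma(w),$$
$$A_\psi=\sum_w\psi(w)\,\phi(w)\phi(w)^\top/U(w).$$
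3. Find a plan $\psi$ maximizing $\operatorname{tr}(\Lambda^{-1}A_\psi)$, by backward induction on words. If the maximum is at most $1/n$, return $U$ and $e=(\sigma/U)^2$.
4. Collect a batch by repeating the following $n$ times: pull arm 1 for $m$ rounds, ignoring the rewards, then run $\psi$ and record the word.
5. Add $nA_\psi$ to $\Lambda$. For each word $w$ of the batch, add $\phi(w)/U(w)$ to $y$. Go to step 2.

### 4.3 The Explore-then-Linearize Algorithm

Put $\varphi(w)=\phi(w)/U(w)$. Let $x(w,a)\in\mathbb R^{I(d+d^2)}$ have $a$-th block $(\varphi(w),\varphi(w)\otimes\varphi(w))$ and zeros elsewhere. Let $\vartheta_r$ have $a$-th block $(2\theta_{(a,r)},-\theta_{(a,r)}\otimes\theta)$ for each $a$.

Suppose that $G\le U\le G+2\sigma$. With $u=G(w)/U(w)$ and $u_z=G(wz)/U(w)$, identity (2) gives

$$p(r\mid w,a)=u_z(2-u)+p(r\mid w,a)(1-u)^2,\qquad(1-u)^2\le4e(w).$$

Since $U\ge\delta$, (4) shows that $\langle\theta,\varphi\rangle$ and $\langle\theta_z,\varphi\rangle$ are within $\delta$ of $u,u_z\in[0,1]$. Hence

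$$|p(r\mid w,a)-\langle\vartheta_r,x(w,a)\rangle|\le\varepsilon(w):=4e(w)+4\delta. \tag{5}$$

This is a linear model whose error bound $\varepsilon(w)$ is known to the learner.

We fit it from round $T_0+1$ on, where $T_0=2m(n\bar d+1)$. With $x_t=x(w_t,a_t)$ and all sums over $T_0<i<t$, define

$$\Sigma_t=\delta^2\mathrm{Id}+\sum_i\omega_ix_ix_i^\top,\qquad\omega_t=\min\big\{1,\;T^{-1/2}/\|x_t\|_{\Sigma_t^{-1}}\big\},$$

$$\widehat\vartheta_{r,t}=\Sigma_t^{-1}\sum_i\omega_ix_i\mathbb 1\{r_i=r\},\qquad R_t=2\bar d+T^{-1/2}\sum_i\varepsilon(w_i).$$

The optimistic probabilities computed at round $t$ are

$$p^+(r\mid w,a)=\operatorname{clip}_{[0,1]}\Big(\langle\widehat\vartheta_{r,t},x(w,a)\rangle+R_t\|x(w,a)\|_{\Sigma_t^{-1}}+\varepsilon(w)\Big). \tag{6}$$

Given a target average reward $\rho$, set $B=2m$, $v_0\equiv B$, and

$$Q_j(w,a)=\sum_rp^+(r\mid w,a)\big(r+v_{j-1}(w\circ(a,r))\big)-\rho,\qquad v_j(w)=\operatorname{clip}_{[0,B]}\max_aQ_j(w,a). \tag{7}$$

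**Algorithm 2 (Explore then Linearize).** Run Algorithm 1, then pull arm 1 through round $T_0$. Set $\rho=1$. For $t=T_0+1,\dots,T$:

1. Compute $p^+$ by (6) if $t=T_0+1$, or if $\det\Sigma_t$ has more than doubled since the last computation.
2. While $v_{T-t+1}(w_t)=0$, lower $\rho$ by $1/T$. The functions in (7) always use the current $p^+$ and $\rho$.
3. Pull an arm maximizing $Q_{T-t+1}(w_t,\cdot)$, breaking ties by a fixed rule.

Step 2 terminates because $Q_j>0$ whenever $\rho<0$.

## 5 Theoretical Analysis

All statements in this section are for large $T$, and the proofs are in Appendix A. Sections 5.1 and 5.2 assume Assumption 3.1.

### 5.1 Estimation Guarantees

Write $\tau_t=\mathrm{TV}(b_t,b(w_t))$. The first lemma shows that the window is almost a sufficient statistic. The second transfers guarantees from plans started at $\pi$ to arbitrary policies.

**Lemma 5.1.** *For every deterministic policy and $2m<t\le T$, we have $\mathbb E\tau_t\le T^{-4}$.*

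**Lemma 5.2.** *For every deterministic policy, every fixed $e:\mathcal Z^m\to[0,1]$ and every $t>2m$,*

$$\mathbb E\,e(w_t)\le\eta^m+\kappa^2m^Z\max_\psi\sum_w\psi(w)G(w)e(w).$$

**Lemma 5.3.** *Algorithm 1 collects at most $\bar d$ batches. With probability at least $1-2/T$, its output satisfies*

$$G\le U\le G+2\sigma,\qquad\max_\psi\sum_w\psi(w)G(w)e(w)\le4\beta^2/\sqrt T.$$

### 5.2 Regret Bound

Below, $\mathbb E_{b,a}$ averages over the reward $r$ and the next belief $b'$ when arm $a$ is pulled at belief $b$.

**Lemma 5.4.** *There are $\rho^\circ\in[0,1]$ and a function $W$ from beliefs to $[1,B]$ such that*

$$W(b)\le\max_a\mathbb E_{b,a}[r-\rho^\circ+W(b')]\ \text{ for all }b,\qquad\mathrm{OPT}_T\le T\rho^\circ+2B.$$

**Theorem 5.1.** *There is $C=C(\kappa,I,V)$ such that, on every instance satisfying Assumption 3.1, with any number of states and any observation model, Algorithm 2 has*

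$$\mathfrak R(T)\le T^{\frac12+C\frac{\log\log\log T}{\log\log T}}.$$

*On diffuse instances, using the smaller space of Theorem 4.1, it has*

$$\mathfrak R(T)\le T^{\frac12+\frac{C}{\log\log T}}.$$

*It uses at most $T^C$ arithmetic operations. If step 3 instead maximizes $\sum_rr\,p^+(r\mid w_t,a)$, the same bounds hold for the greedy regret.*

### 5.3 Lower Bounds

**Theorem 5.2.** *Fix $\kappa>1$. Consider Switching Latent Bandits with three arms and binary rewards, and any randomized learner that is given $S$ and $\boldsymbol O$.*

1. *Some diffuse instance satisfying Assumption 3.1 has $\mathfrak R(T)\ge T^{\frac12+\frac1{10\log\log T}}$.*
2. *Some instance satisfying the lower bound in Assumption 3.1 has $\mathfrak R(T)\ge T^{\frac12+c_\kappa-o(1)}$, where $c_\kappa=\frac{\log2}{2\log(2/\eta^2)}$.*

Part 1 and Theorem 5.1 show that the minimax regret over these diffuse instances is $T^{1/2+\Theta(1/\log\log T)}$. In particular, no bound of the form $\sqrt T\operatorname{polylog}T$ holds uniformly in $S$.

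In part 2, the chain has Dobrushin coefficient at most $\eta$, yet the exponent $1/2+c_\kappa$ tends to $1$ as $\kappa$ grows. Theorem 5.1 is therefore not a consequence of fast mixing alone.

## 6 Discussion and Conclusions

Under Assumption 3.1, refining the latent space without limit costs only a factor $T^{o(1)}$ over square-root regret. Neither identification of the transition matrix nor a planning oracle is needed to compete with the optimal policy.

The result is asymptotic. The $o(1)$ term decays slowly, and the exponent of the running time grows with $\kappa$ and $Z$, so we do not claim that the algorithm is practical. We also leave open whether the factor $\log\log\log T$ is necessary when self-loops are large.

## A Theoretical Results

We first record two consequences of (1). Under any policy, $j$ given consecutive transitions are all holds with probability at most $\eta^j$. Summing over the time of the last jump gives

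$$\Pr(s_t=s\text{ and some jump has occurred})\le\sum_{j\ge0}\kappa\nu(s)\eta^j=\kappa^2\nu(s),\qquad\nu/\kappa\le\pi\le\kappa^2\nu. \tag{8}$$

The upper bound on $\pi$ follows by always pulling arm 1 and letting $t\to\infty$. The lower bound follows from $\pi=\pi\boldsymbol P_1$.

### A.1 Proof of Theorem 4.1

*Truncation.* Let $q=\lceil m^{1/3}\rceil$. The operator $\sum_zK_z^*K_z$ has trace at most $Z\kappa^2$. Let $u_1,\dots,u_q$ be its top orthonormal eigenvectors, padded with zero vectors if necessary, and let $\Pi$ project onto their span. The remainder $H_z=K_z(\mathrm{Id}-\Pi)$ satisfies

$$\|H_z\|\le\kappa\sqrt{Z/q}\le m^{-1/7}.$$

Moreover,

$$D_z+K_z=D_z+H_z+\sum_{i=1}^q(K_zu_i)\langle u_i,\cdot\rangle.$$

Expand (3) accordingly. Each term assigns to every position a label in $\{D,H,1,\dots,q\}$. Discard the terms with more than $J$ labels $H$, where

$$J=\big\lceil7\,(A+\log(2+2\kappa))\,m/\log m\big\rceil.$$

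Group the discarded terms by their set of $H$-positions. Since $\|D_z+K_z\Pi\|\le1+\kappa$, their sum has absolute value at most $2^m(1+\kappa)^mm^{-J/7}\le e^{-Am}$.

*Factorization.* Positions labelled by an index carry rank-one operators, so they cut the word into possibly empty *segments*. A term is the product, over its segments, of scalars $\langle g',Xf'\rangle$. Here $g'\in\{g,u_1,\dots,u_q\}$, the vector $f'$ is $f$ or some $K_zu_i$, and $X$ is a product of operators $D_z$ and $H_z$.

Suppose that a segment has $j$ labels $H$. Its *symbol* records:

- the names of $g'$ and $f'$;
- the letters at its $j$ positions labelled $H$, in order;
- the vector of letter counts in each of the $j+1$ runs of labels $D$ delimited by those positions.

Because the $D_z$ commute, the scalar of a segment depends only on its symbol. A term therefore depends only on its *multiset* of symbols.

Define the length of a symbol as one plus the number of positions in the segment. The lengths in a term sum to $m+1$. Let $\mathcal M$ be the set of multisets with total length at most $m+1$ and at most $J$ labels $H$. For $M\in\mathcal M$, let $\chi_M(w)$ be the number of labellings of $w$ that produce $M$.

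The functions $\chi_M$ do not depend on the operators or on $f,g$, and the truncated expansion is a linear combination of them. We take $E=\operatorname{span}\{\chi_M:M\in\mathcal M\}$.

*Counting.* Put $\xi=1-1/\log m$, $\Omega=(1-\xi)^{-Z}=\log^Zm$ and $\zeta=1/(2Z\Omega)$. Give weight $\xi^\ell\zeta^j$ to a symbol of length $\ell$ with $j$ labels $H$. Summing over the count vector of one run gives a factor $\Omega$, so the total weight of all symbols is at most

$$(q+1)(Zq+1)\sum_{j\ge0}(Z\zeta)^j\Omega^{j+1}=2\Omega(q+1)(Zq+1).$$

Weight each multiset by the product of the weights of its symbols. The total weight of all multisets is $\prod(1-\mathrm{weight})^{-1}$, with the product over symbols. Every symbol has weight at most $\xi$, so $-\log(1-\mathrm{weight})\le\mathrm{weight}\cdot\log m$. Every member of $\mathcal M$ has weight at least $\xi^{m+1}\zeta^J$. Hence

$$\log|\mathcal M|\le(m+1)\log\tfrac1\xi+J\log(2Z\Omega)+2\Omega(q+1)(Zq+1)\log m.$$

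The three terms are $O(m/\log m)$, $O(m\log\log m/\log m)$ and $O(m^{2/3}\log^{Z+1}m)$. If $D_z=0$, we omit the label $D$. The same computation then applies with $\Omega=1$ and gives $O(m/\log m)$.

*Computation.* For each $w$, scan its positions while counting partial labellings by their multiset of completed symbols and their current partial symbol. There are at most $|\mathcal M|^2$ such pairs. This computes all $\chi_M$ in $Z^{O(m)}$ operations, and Gram–Schmidt gives the basis. ∎

### A.2 Proof of Lemma 5.1

Let $i=t-m$, and let $\mathcal E$ be the event that one of the transitions leading up to $s_i$ is a jump. Then $\Pr(\mathcal E^c)\le\eta^m$. For $j\ge i$, let $b'_j$ be the law of $s_j$ given $z_1,\dots,z_{j-1}$ and $\mathcal E$.

Consider a history $\mathsf h$ of length $i-1$ with $q_{\mathsf h}:=\Pr(\mathsf h,\mathcal E)>0$. On this history, (8) gives $b'_i\le\kappa^3\pi/q_{\mathsf h}$. There are at most $Z^T$ histories, so

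$$\mathbb E\big[\mathbb 1_{\mathcal E}\,\mathrm{KL}(b'_i\|\pi)\big]\le\sum_{\mathsf h}q_{\mathsf h}\log\frac{\kappa^3}{q_{\mathsf h}}\le3\log\kappa+T\log Z+1.$$

Now update both $b'_i$ and $\pi$ along the letters of $w_t$. By the chain rule, conditioning on a reward does not increase their expected divergence. Next, $\boldsymbol P_a=\kappa^{-1}\boldsymbol 1\nu^\top+\eta\widetilde{\boldsymbol P}_a$ for a stochastic matrix $\widetilde{\boldsymbol P}_a$. By joint convexity and data processing, a transition therefore multiplies the divergence by at most $\eta$. After $m$ steps,

$$\mathbb E\big[\mathbb 1_{\mathcal E}\,\mathrm{KL}(b'_t\|b(w_t))\big]=O(T\eta^m).$$

The belief $b_t$ is a mixture of $b'_t$ and the corresponding law given $\mathcal E^c$. Convexity of total variation, Pinsker's inequality and Cauchy–Schwarz give

$$\mathbb E\tau_t\le\eta^m+O\big(\sqrt{T\eta^m}\big)\le T^{-4}.\qquad∎$$

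### A.3 Proof of Lemma 5.2

Let $i=t-m$. Except with probability $\eta^m$, there is $\ell\in\{0,\dots,m-1\}$ such that $s_{i-\ell}$ is produced by a jump and the next $\ell$ transitions are holds.

Fix $\ell$ and condition on the history before round $i-\ell$. The probability that the transition into this round is a jump landing in $s$ is at most $\kappa\nu(s)\le\kappa^2\pi(s)$.

Consider the continuations $u\in\mathcal Z^\ell$ whose arms agree with the policy. Group them by their vector $c$ of letter counts, and let $n_c$ be the size of a nonempty group. If the state were frozen at $s$, every word in this group would have the same probability $\prod_z\boldsymbol O(z,s)^{c_z}$. That probability is therefore at most $1/n_c$.

After $u$, the policy follows some plan $\psi_u$. Write $G_s$ for $G$ with initial state $s$, so that $G=\sum_s\pi(s)G_s$. Bounding the hold probabilities by one, the contribution of the group to the expectation is at most

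$$\sum_{u\text{ in the group}}\ \sum_s\frac{\kappa^2\pi(s)}{n_c}\sum_w\psi_u(w)G_s(w)e(w)\le\kappa^2\max_\psi\sum_w\psi(w)G(w)e(w).$$

Over all $\ell<m$ there are at most $m^Z$ count vectors. ∎

### A.4 Proof of Lemma 5.3

*Number of batches.* Each batch multiplies $\det\Lambda$ by at least $1+n\operatorname{tr}(\Lambda^{-1}A_\psi)>2$. On the other hand, $\|nA_\psi\|\le nN/\delta=T^{O(1)}$. So after $\bar d$ batches the determinant could have grown by at most $T^{O(d)}<2^{\bar d}$. The algorithm therefore stops earlier.

*Sampling.* Given the words recorded so far, the law of the state after $m$ pulls of arm 1 is within $\eta^m$ of $\pi$ in total variation. At a cost $T\eta^m$ in probability, we may thus assume that each batch consists of independent samples from $\psi G$.

*Validity.* We prove by induction on the batches that

$$\|\Lambda^{-1}y-\theta\|_\Lambda\le\beta. \tag{9}$$

By (4), this implies $|G-\langle\Lambda^{-1}y,\phi\rangle|\le\sigma$, and hence $G\le U\le G+2\sigma$. Initially, (9) holds because $\|\theta\|\le2\sqrt N$.

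Suppose that (9) holds before a batch. Put $\Lambda'=\Lambda+nA_\psi$ and $Y(w)=(\Lambda')^{-1/2}\phi(w)/U(w)$. Since $U\ge\sigma$ and $U\ge G$,

$$\|Y(w)\|\le1,\qquad n\,\mathbb E[YY^\top]\preceq(\Lambda')^{-1/2}\,nA_\psi\,(\Lambda')^{-1/2}\preceq\mathrm{Id}.$$

By Lemma B.1, each coordinate of the batch sum of $Y$ is within $6\log T$ of its mean, except with probability $2T^{-3}$. By (4), the mean vector is within $nN\delta^2\le1$ of $(\Lambda')^{-1/2}nA_\psi\theta$. So the batch error

$$\Xi=\sum_{w\text{ in the batch}}\frac{\phi(w)}{U(w)}-nA_\psi\theta$$

satisfies $\|\Xi\|_{(\Lambda')^{-1}}\le6\sqrt d\log T+1\le\bar d$. This bound persists as $\Lambda$ increases.

At all times, $y-\Lambda\theta$ equals $-\theta/N$ plus the sum of the batch errors. The left side of (9) is thus at most $2+\bar d^{\,2}\le\beta$, which completes the induction. The total failure probability is at most $2d\bar d\,T^{-3}+T\eta^m\le2/T$.

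*Accuracy.* At termination, $G\le U$ and $U\ge\delta$ give, for every plan,

$$\sum_w\psi\,G\,e\le\sum_w\psi\,\frac{\sigma^2}{U}\le2\beta^2\operatorname{tr}(\Lambda^{-1}A_\psi)+2\delta N\le\frac{4\beta^2}{\sqrt T}.\qquad∎$$

### A.5 Proof of Lemma 5.4

Let $F(b)\in[0,T]$ be the optimal value with discount factor $\gamma=1-1/T$. It is convex and satisfies

$$F(b)=\max_a\mathbb E_{b,a}[r+F(b')-F(b')/T]. \tag{10}$$

Let $F_+$ and $F_-$ be its supremum and infimum. Every next belief has the form $\nu/\kappa+\eta b''$ for some belief $b''$. Convexity and (10) give $F_+\le1+F(\nu)/\kappa+\eta F_+$, that is, $F_+-F(\nu)\le\kappa$.

Take a policy that is optimal from $\nu$, and let $F^\nu(s)\le F_+$ be its value from state $s$. Then

$$\sum_s\nu(s)\big(F_+-F^\nu(s)\big)\le\kappa.$$

From any belief, pull arm 1 for $m$ rounds and then start this policy afresh. By (8), its expected value at that point is at least $F_+-\kappa^3-T\eta^m$. The delay costs at most $(1-\gamma^m)T\le m$. Hence

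$$F_+-F_-\le m+\kappa^3+1\le B-1.$$

Set $W=F-F_++B$ and $\rho^\circ=F_-/T$. The first claim follows from (10). For every arm, (10) also gives $\mathbb E_{b,a}r\le F(b)-\mathbb E_{b,a}F(b')+F_+/T$. Summing along any policy yields $\mathrm{OPT}_T\le B+F_+\le T\rho^\circ+2B$. ∎

### A.6 Proof of Theorem 5.1

Sums over $t$ range over $T_0<t\le T$, and $\mathbb E_t$ conditions on the history before round $t$. Since $\|x_t\|^2\le2\delta^{-4}$,

$$\Gamma:=\log\frac{\det\Sigma_{T+1}}{\det\Sigma_{T_0+1}}\le I(d+d^2)\log(1+2T\delta^{-6})=O(d^2\log T)=o(\bar d^{\,2}).$$

In particular, $p^+$ is computed at most $\bar d^{\,2}$ times.

**Step 1: confidence bounds.** With probability $1-O(1/T)$, the following three statements hold.

- The conclusions of Lemma 5.3 hold, and hence so does (5).
- We have $\sum_t\tau_t\le1$, by Lemma 5.1 and Markov's inequality.
- For all $r$ and $t$, by Lemma B.2(a) applied to the vectors $\sqrt{\omega_i}\,x_i$,
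$$\Big\|\sum_{T_0<i<t}\omega_ix_i\big(\mathbb 1\{r_i=r\}-\mathbb E_i\mathbb 1\{r_i=r\}\big)\Big\|_{\Sigma_t^{-1}}\le\bar d.$$

On this event, $\mathbb E_i\mathbb 1\{r_i=r\}$ is within $\varepsilon(w_i)+\tau_i$ of $\langle\vartheta_r,x_i\rangle$. Also, $\omega_i\|x_i\|_{\Sigma_t^{-1}}\le T^{-1/2}$ and $\delta\|\vartheta_r\|\le1$. The triangle inequality gives

$$\|\widehat\vartheta_{r,t}-\vartheta_r\|_{\Sigma_t}\le1+\bar d+T^{-1/2}\sum_{T_0<i<t}\big(\varepsilon(w_i)+\tau_i\big)\le R_t.$$

Consequently, $p^+\ge p$ at all times and for all arguments.

**Step 2: total width.** Let $\Delta_t=\max_r(p^+-p)(r\mid w_t,a_t)$ and $\mathcal C=\sum_t\varepsilon(w_t)$. By (5), (6) and Lemma B.2(c),

$$\Delta_t\le2\varepsilon(w_t)+3R_{T+1}\min\{1,\|x_t\|_{\Sigma_t^{-1}}\}.$$

Distinguishing whether $\|x_t\|_{\Sigma_t^{-1}}\le T^{-1/2}$, we find

$$\min\{1,\|x_t\|_{\Sigma_t^{-1}}\}\le T^{-1/2}+\sqrt T\min\{1,\omega_t\|x_t\|^2_{\Sigma_t^{-1}}\}.$$

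By Lemma B.2(b), these terms sum to at most $\sqrt T(1+2\Gamma)\le\bar d^{\,2}\sqrt T$. Therefore

$$\sum_t\Delta_t\le6\bar d^{\,3}\sqrt T+5\bar d^{\,2}\mathcal C. \tag{11}$$

Algorithm 1 has returned by round $T_0-2m$. Condition on the history up to that round, and suppose that the conclusions of Lemma 5.3 hold. The function $e$ is then fixed, and the remaining interaction is an instance with a new initial distribution. Lemma 5.2 bounds the conditional expectation of $\mathcal C$ by

$$4T\big(\delta+\eta^m+4\kappa^2m^Z\beta^2/\sqrt T\big)=O\big(m^Z\bar d^{\,4}\sqrt T\big). \tag{12}$$

**Step 3: the target stays high.** Let $\bar Q_j,\bar v_j$ be defined by (7) with $p$ and $\rho^\circ$ in place of $p^+$ and $\rho$. These functions are deterministic.

Fix $t$. Consider the policy that follows Algorithm 2 before round $t$, and from then on pulls an arm attaining the maximum in Lemma 5.4. Along this policy, define

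$$g_i=\max\{0,\;W(b_i)-\bar v_{T-i+1}(w_i)\},\qquad t\le i\le T+1.$$

Since $W\le B$, we have $g_{T+1}=0$ and $g_i\le\max\{0,W(b_i)-\bar Q_{T-i+1}(w_i,a_i)\}$. The true reward law is within $\tau_i$ of $p(\cdot\mid w_i,a_i)$ in total variation, so

$$\bar Q_{T-i+1}(w_i,a_i)\ge\mathbb E_i[r_i+\bar v_{T-i}(w_{i+1})]-\rho^\circ-(B+1)\tau_i.$$

Lemma 5.4 now gives $g_i\le\mathbb E_ig_{i+1}+(B+1)\tau_i$. By Lemma 5.1, $\mathbb Eg_t\le(B+1)T^{-3}$.

The variable $g_t$ has the same law under Algorithm 2, and $\bar v_{T-t+1}(w_t)=0$ forces $g_t\ge1$. By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $\bar v_{T-t+1}(w_t)>0$ for all $t$. Let $\mathcal G$ be the intersection of this event with the event of Step 1.

If $p^+\ge p$ and $\rho\le\rho^\circ$, induction in (7) gives $v_j\ge\bar v_j$. So on $\mathcal G$ the algorithm never lowers a target that is already at most $\rho^\circ$. Thus $\rho\ge\rho^\circ-1/T$ throughout.

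**Step 4: telescoping.** Let $v^{(t)},Q^{(t)}$ be the functions used to choose $a_t$, and set

$$\mathsf m_t=\mathbb E_t\big[r_t+v^{(t)}_{T-t}(w_{t+1})\big]-r_t-v^{(t)}_{T-t}(w_{t+1}).$$

Then $\mathbb E\,\mathsf m_t=0$ and $|\mathsf m_t|\le B+1$. The algorithm ensures $v^{(t)}_{T-t+1}(w_t)>0$, so this value is at most $Q^{(t)}_{T-t+1}(w_t,a_t)$. On $\mathcal G$, it follows that

$$\rho^\circ-r_t-\mathsf m_t\le\frac1T+v^{(t)}_{T-t}(w_{t+1})-v^{(t)}_{T-t+1}(w_t)+(B+1)(\tau_t+V\Delta_t).$$

Lowering $\rho$ can only raise $v$. Hence $v^{(t)}_{T-t}\le v^{(t+1)}_{T-t}$ unless $p^+$ is recomputed, in which case the difference is at most $B$. Summing, we obtain on $\mathcal G$

$$\sum_t(\rho^\circ-r_t-\mathsf m_t)\le1+B(\bar d^{\,2}+1)+(B+1)\Big(1+V\sum_t\Delta_t\Big).$$

The left side is always at most $T(B+2)$, and $\Pr(\mathcal G^c)=O(1/T)$. Take expectations, use (11), (12) and Lemma 5.4, and add $T_0$ for the first phase. This gives

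$$\mathfrak R(T)=O\big(m^{Z+1}\,\bar d^{\,6}\sqrt T\big).$$

Since $m=\Theta(\log T)$, Theorem 4.1 yields both stated bounds.

In the greedy variant, Steps 1 and 2 are unchanged. On the event of Step 1, the gap $\max_a\langle\boldsymbol\mu(a),b_t\rangle-\langle\boldsymbol\mu(a_t),b_t\rangle$ is at most $2\tau_t+V\Delta_t$, so (11) and (12) give the same bounds.

Finally, all tables and matrices have size $T^{O(1)}$, and (7) is solved $O(T)$ times. The number of operations is therefore $T^{O(1)}$. ∎

### A.7 Proof of Theorem 5.2

*Construction.* Fix a length $L$, a key $u\in\{1,2\}^L$ and $\lambda\in(0,1)$. A state is

$$(X_1,\dots,X_L,Y_1,Y_2)\in\{\pm1\}^{L+2},$$

and we set $X_0=1$. Both $\nu$ and the initial distribution are uniform. Arms 1 and 2 pay $(1+Y_a)/2$, and arm 3 pays $(1+X_L)/2$. The observation model does not depend on $u$.

At each transition, $Y'_1,Y'_2$ are fresh uniform signs, independent of everything else. The vector $X'$ follows one of two rules.

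- **Rule 1.** It has law $2^{-L}\big(1+\lambda\sum_iX'_iX_{i-1}Y_{u_i}\big)$. If $L\lambda\le\eta$, the instance satisfies Assumption 3.1 and is diffuse.
- **Rule 2.** With probability $\lambda$, we set $X'_i=X_{i-1}Y_{u_i}$ for all $i$. Otherwise $X'$ is uniform. If $\lambda\le\eta$, the lower bound in Assumption 3.1 holds.

Under both rules, $\mathbb E[X'_i\mid X,Y]=\lambda X_{i-1}Y_{u_i}$.

*The observable process.* Let $\alpha_t(i)$ be the mean of $X_i$ under $b_t$, and let $\mathsf s_t=2r_t-1$. Under $b_t$, the pair $Y$ is uniform and independent of $X$. If $a_t=u_i$, the learner sees $Y_{u_i}=\mathsf s_t$ and learns nothing about $X$. Otherwise, $Y_{u_i}$ remains uniform and independent of $X$. Thus

$$\alpha_{t+1}(i)=\lambda\,\mathsf s_t\,\mathbb 1\{a_t=u_i\}\,\alpha_t(i-1).$$

Put $\Delta=\lambda^L$, and call round $t$ *open* if the preceding $L$ arms spell $u$. In an open round, arm 3 has conditional mean $(1+\Delta\,\mathsf s_{t-L}\cdots\mathsf s_{t-1})/2$. In all other cases, the reward is conditionally a fair coin.

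*The oracle.* Consider the policy that repeatedly plays $u$, followed by arm 3 if the product of the $L$ signs is positive and by arm 1 otherwise. It gains $\Delta/4$ per cycle over fair coins. For $L=O(\log T)$ tending to infinity,

$$\mathrm{OPT}_T\ge\frac T2+\frac\Delta4\Big\lfloor\frac T{L+1}\Big\rfloor\ge\frac T2+\frac{\Delta T}{8L}.$$

*The learner.* Choose $\lambda$ so that $\Delta=\sqrt{2^L/T}/(16L)$. Let $N_u$ count the open rounds for key $u$. Let $\mathbb P_u$ be the law of the history under key $u$, and $\mathbb P_0$ its law when all rewards are fair coins.

Since $\sum_uN_u\le T$, some key has $\mathbb E_0N_u\le T2^{-L}$. For this key, provided $\Delta^2\le1/2$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le-\tfrac12\log(1-\Delta^2)\,\mathbb E_0N_u\le\Delta^2T2^{-L}=(16L)^{-2}.$$

By Pinsker's inequality, $\mathbb E_uN_u\le T2^{-L}+T/(16L)\le T/(8L)$. The learner earns at most $T/2+(\Delta/2)\mathbb E_uN_u$, and therefore

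$$\mathfrak R(T)\ge\frac{\Delta T}{16L}=\frac{2^{L/2}\sqrt T}{256L^2}. \tag{13}$$

*Choice of $L$.* We have $\lambda=\Delta^{1/L}\le\sqrt2\,T^{-1/(2L)}$.

For part 1, use Rule 1 with $L=\lfloor\log T/(3\log\log T)\rfloor$. Then $\lambda\le\sqrt2(\log T)^{-3/2}$, so $L\lambda\to0$. Since $(\log2)/6>1/10$, (13) proves the claim.

For part 2, use Rule 2 with $L=\lfloor\log T/\log(2/\eta^2)\rfloor$. Then $\lambda\le\eta$ and $2^{L/2}\ge T^{c_\kappa}/\sqrt2$, so (13) again proves the claim. In both cases $\Delta\to0$, as required. ∎

## B Useful Lemmas and Deviation Inequalities

**Lemma B.1 (Bernstein).** *Consider independent centered variables, bounded by $2$ in absolute value, with total variance at most $1$. Their sum exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2+4u/3))$.*

**Lemma B.2** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 11 and 12). *Let $X_t$ be predictable vectors, let $\lambda>0$, and set $\Sigma_t=\lambda\,\mathrm{Id}+\sum_{i<t}X_iX_i^\top$.*

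*(a) Let $\xi_t$ be martingale differences with $|\xi_t|\le1$. With probability at least $1-\delta'$, for all $t$,*
$$\Big\|\sum_{i<t}X_i\xi_i\Big\|^2_{\Sigma_t^{-1}}\le\log\frac{\det\Sigma_t}{\det\Sigma_1}+2\log\frac1{\delta'}.$$

*(b) We have $\sum_{t\le T}\min\{1,\|X_t\|^2_{\Sigma_t^{-1}}\}\le2\log(\det\Sigma_{T+1}/\det\Sigma_1)$.*

*(c) For $j\le t$ and every $x$, we have $\|x\|^2_{\Sigma_j^{-1}}\le\|x\|^2_{\Sigma_t^{-1}}\det\Sigma_t/\det\Sigma_j$.*

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Berele. Homogeneous polynomial identities. *Israel Journal of Mathematics*, 1982.
- X. Boyen, D. Koller. Tractable inference for complex stochastic processes. UAI, 1998.
- F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. ICML, 2023.
- R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.
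- N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS, 2022.
- Y. Han, T. Jiang, Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
- E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- J. Hong et al. Non-stationary latent bandits. arXiv:2012.00386, 2020.
- H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 2000.
- P. Jordan, M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.
- A. D. Kara, S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 2022.
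- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.
- A. Russo, A. M. Metelli, M. Restelli. Switching latent bandits. *TMLR*, 2024.
- A. Russo, A. M. Metelli, M. Restelli. Achieving $\widetilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. AISTATS, 2025a.
- A. Russo, A. M. Metelli, M. Restelli. Spectral learning for infinite-horizon average-reward POMDPs. NeurIPS, 2025b.
- M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. NeurIPS, 2022.
- Y. Xiong, N. Chen, X. Gao, X. Zhou. Sublinear regret for learning POMDPs. *Production and Operations Management*, 2022.
- X. Zhou, Y. Xiong, N. Chen, X. Gao. Regime switching bandits. NeurIPS, 2021.
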